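# An Elastic Sequential Method for Bilinear Elliptic Control with Nonnegative Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential programming (SP) method of Ito and Kunisch keeps the cost, linearizes the constraints and damps the update. We ask whether the damping can be chosen independently of the data for their model problem, Tikhonov-regularized $L^2$ tracking with a control in the reaction coefficient of an elliptic equation. The answer is yes in dimension at most three, if the source and the target are nonnegative and nonzero and the only control constraint is nonnegativity.

Under these conditions the SP method converges locally for every damping $\alpha\in(0,1]$. For $\alpha=(4+\sqrt2)/7$ its asymptotic convergence factor is below $0.55$, whatever the domain, the diffusion coefficient, the data and the regularization parameter. Applied with $\alpha=2/3$ to an equivalent elastic form of the problem, it converges q-linearly to the global minimizer from every starting point, with asymptotic factor below $0.61$. No line search is used, and no smallness, second order or strict complementarity condition is assumed. Non-optimal stationary points can occur if any one of the three sign conditions is dropped.

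**Key words:** Sequential linearization, bilinear optimal control, damping, global convergence, maximum principle.

## 1 Introduction

This paper concerns the damping parameter of the SP method introduced by Ito and Kunisch [IK]. Their main test problem is to minimize $\frac12|y-z|^2_{L^2}+\frac\beta2|u|^2_{L^2}$ subject to $-\mu\Delta y+uy=g$. Their convergence results are local and require the curvature of the constraint, weighted by the Lagrange multiplier, to be small. The resulting bounds are best without damping. In their experiments, however, the multiplier grows as $\beta$ increases and $\mu$ decreases, and the step length is reduced by hand [IK, Example 4.2]. This raises the question whether one damping parameter serves for all $\mu$, $\beta$, $g$ and $z$.

We show that it does if $g\ge0$, $z\ge0$ and the control constraint is $u\ge0$. This is the natural situation when $y$ is a concentration and $u$ an absorption rate. The precise hypothesis, which excludes two degenerate cases, is (H) below. Under it the SP method converges locally for all $\alpha\in(0,1]$, with asymptotic factor at most
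$$\max\{1-(2-\sqrt2)\alpha,\ 2\alpha-1\}.$$
For $\alpha\ge(4+\sqrt2)/7$ this is the best bound that is independent of the data. We also rewrite the state equation as two inequalities with a penalized slack variable. For this elastic form and $\alpha\le2/3$, every SP step reduces the distance to the global minimizer by a fixed factor, however far away the iterate is. That factor depends on the data, but the asymptotic factor again obeys the bound above.

Three observations lead to these results. The maximum principle keeps the multiplier above $-\sqrt\beta$, which is the value at which the Hessian of the Lagrangian stops being pointwise definite. An identity of Picone type confines the neglected curvature, relative to the Hessian of the cost, to $[1-\sqrt2,1]$. Finally, the penalty weight $\sqrt\beta$ is large enough to make the elastic form exact and small enough to make the damped step reduce the error everywhere.

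We mention the closest earlier work. In finite dimensions the SP method is also known as sequential convex programming. At regular, strictly complementary solutions its local rate is given by an eigenvalue problem for the neglected curvature [MBD], and so depends on the problem. Proximal linearization methods approach stationary points for step sizes tied to Lipschitz constants, and converge linearly under an error bound [DL]. For bilinear elliptic control, the error estimates in [KV] and the Newton method in [CCM] rest on a second order sufficient condition. Global approaches include convex lower bounds [LM], a globalized solver for first order conditions of bilinear evolution problems [LBS], and a solver for discretized coefficient problems with exact data [Ha].

Several of our tools are borrowed. Bounds on the adjoint state are used to certify global optimality in [ADH], for semilinear equations, where the bound is checked for each computed point. Elastic variables are standard in SQP methods [GMS]. Quotient test functions are used as in [BO], and the Lyapunov argument in Section 2.3 is in the spirit of [LRP]. Our contribution is the convergence theory. We know of no earlier result for this problem that gives a data-independent rate, or convergence to the global minimizer from arbitrary starting points with a data-independent step.

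Section 2 contains the bounds on the multiplier and the curvature, and the local analysis. Section 3 treats the elastic method. Section 4 gives examples that delimit the results.

## 2 Sequential programming for control in the coefficient

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz domain, and let $\mu>0$, $\beta>0$ and $c\ge0$ be constants. Let $V=H_0^1(\Omega)$ (the Dirichlet case) or $V=H^1(\Omega)$ (the Neumann case), and set
$$a(y,\varphi)=\int_\Omega \mu\nabla y\cdot\nabla\varphi+c\,y\varphi .$$
We write $(\cdot,\cdot)$ and $|\cdot|_2$ for the inner product and norm of $L^2=L^2(\Omega)$, and $w^\pm=\max(\pm w,0)$. The form $a$ on $V$ defines the self-adjoint operator $A=-\mu\Delta+c$ in $L^2$. Its domain $Y$ has the norm $|y|_Y=|y|_2+|Ay|_2$. We put $X=Y\times L^2$ and $H=L^2\times L^2$, and equip $H$ with the norm
$$\|(y,u)\|^2=|y|_2^2+\beta|u|_2^2 .$$
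The problem for $x=(y,u)\in X$ is
$$\min\ F(x)=\tfrac12|y-z|_2^2+\tfrac\beta2|u|_2^2\quad\text{subject to}\quad Ay+uy=g,\quad u\ge0. \tag{P}$$
Throughout Sections 2 and 3 we assume
$$g,z\in L^2,\quad g\ge0,\quad g\not\equiv0,\quad z\ge0,\quad\text{and } c+z\not\equiv0\text{ in the Neumann case.}\tag{H}$$

Call $u\in L^2$ admissible if $u\ge0$ and, in the Neumann case, $c+u\not\equiv0$. Since $\int g>0$, the control of every feasible point is admissible. We use two standard facts.

(E1) $Y$ embeds continuously into $C(\bar\Omega)$. For admissible $u$, the operator $A+u:Y\to L^2$ is an isomorphism whose inverse preserves nonnegativity. See [GT, Chapter 8] and [N].

(E2) Let $w\in H^1(\Omega)\cap C(\bar\Omega)$, $w\ge0$, $w\not\equiv0$. Suppose that $a(w,\varphi)+k(w,\varphi)\ge0$ for a constant $k\ge0$ and all nonnegative $\varphi\in V$. Then $w>0$ in $\Omega$, and in the Neumann case $w>0$ on $\bar\Omega$. This follows from the weak Harnack inequality [GT, Theorem 8.18], with reflection at the boundary in the Neumann case.

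By (E1), the map $S(u)=(A+u)^{-1}g$ is smooth in an $L^2$ neighborhood of each admissible control. By (E2), $S(u)>0$ in $\Omega$ if $u$ is admissible and bounded.

The linearization of the product $uy$ at $x_n=(y_n,u_n)$ is
$$\ell_n(x)=u_ny+y_nu-u_ny_n=uy-(y-y_n)(u-u_n). \tag{2.1}$$
The first order method of [IK] therefore takes the following form.

**Algorithm 1: Sequential Programming**

1. Choose $x_0\in X$ and $\alpha\in(0,1]$.
2. Given $x_n$, let $\bar x$ solve
$$\min\ F(x)\quad\text{subject to}\quad Ay+\ell_n(x)=g,\quad u\ge0. \tag{2.2}$$
3. Set $x_{n+1}=(1-\alpha)x_n+\alpha\bar x$ and return to step 2.

Multiplying $u$, $A$ and $g$ by $\sqrt\beta$ transforms (P) into a problem with $\beta=1$. This preserves (H), the values of $F$ and $\|\cdot\|$, and the iteration, and it divides the multiplier by $\sqrt\beta$. **All computations are therefore carried out for $\beta=1$.** The propositions hold for every $\beta>0$. The letter $C$ denotes constants which may depend on the data but not on the iterate.

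### 2.1 The Lagrange multiplier

Minimizing sequences for (P) are bounded in $V\times L^2$, and $V$ embeds compactly into $L^4$. Hence (P) has a solution, and every solution is a stationary point.

Let $x^*=(y^*,u^*)$ be any stationary point, with multiplier $\lambda^*$ for the Lagrangian $F(x)+(\lambda,Ay+uy-g)$. With $p=-\lambda^*\in Y$ and $q=p^+$, stationarity means
$$(A+u^*)y^*=g,\qquad (A+u^*)p=y^*-z,\qquad u^*=(y^*p)^+=y^*q. \tag{2.3}$$
In particular $u^*$ is bounded, so $y^*>0$ in $\Omega$. Eliminating $u^*$ from the adjoint equation gives
$$Ap=y^*(1-q^2)-z. \tag{2.4}$$

Suppose that $z\ge\kappa y^*$ with $\kappa\in[0,1]$. By (H) this always holds for $\kappa=0$. Put $r=\sqrt{1-\kappa}$ and test (2.4) with $\varphi=(p-r)^+\in V$:
$$0\le a(p,\varphi)\le\int y^*(r^2-q^2)\,\varphi .$$
The last integrand is negative wherever $\varphi>0$. Thus $p\le r\le 1$.

To obtain a strict bound, let $w=1-p\ge0$. Since $1-q^2\le2(1-q)\le2w$, equation (2.4) yields
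$$a(w,\varphi)+2|y^*|_\infty(w,\varphi)\ge(c+z,\varphi)\ge0\quad\text{for all nonnegative }\varphi\in V.$$
In the Dirichlet case $w=1$ on $\partial\Omega$. In the Neumann case $w\not\equiv0$ because $c+z\not\equiv0$. In both cases (E2) gives $w>0$ on $\bar\Omega$. Undoing the scaling, we have proved the following.

**Proposition 2.1.** *Assume (H). Every stationary point of (P) satisfies*
$$\rho:=\beta^{-1/2}\max_{\bar\Omega}(\lambda^*)^-<1 .$$
*If $z\ge\kappa y^*$ for some $\kappa\in[0,1]$, then $\rho\le\sqrt{1-\kappa}$.*

In the scaled problem this means $0\le q\le\rho<1$. The positive part of $\lambda^*$ is not restricted by this bound.

### 2.2 The neglected curvature

For $h=(h_1,h_2)$ and $k=(k_1,k_2)$ in $H$ define
$$\Lambda(h,k)=-\int q\,(h_1k_2+h_2k_1),\qquad Rh=h_1+(A+u^*)^{-1}(y^*h_2),\qquad T=\ker R .$$
The space $T$ is tangent to the state equation at $x^*$. The form $\Lambda$ is the part of the Hessian of the Lagrangian which the SP method omits, restricted to the set where $u^*>0$. Clearly $|\Lambda(h,k)|\le\rho\|h\|\,\|k\|$. Since $\rho$ may be close to $1$, a uniform rate requires a better lower bound.

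Let $u$ be admissible and bounded, and let $v\in L^2$. Put $y=S(u)$, $\eta=S'(u)v$ and $y_\epsilon=y+\epsilon$ for $\epsilon>0$. Test $(A+u)\eta=-yv$ with $2\eta/y_\epsilon$, test $(A+u)y=g$ with $\eta^2/y_\epsilon^2$, and subtract. Both test functions lie in $V$, and the result is
$$-2\int\frac{y}{y_\epsilon}\eta v=\int g\frac{\eta^2}{y_\epsilon^2}+2\mu\int\frac1{y_\epsilon}\Big|\nabla\eta-\frac{\eta}{y_\epsilon}\nabla y\Big|^2+\int(c+u)\frac{\eta^2}{y_\epsilon}\Big(2-\frac y{y_\epsilon}\Big). \tag{2.5}$$
The right side is at least $\int u\eta^2/y_\epsilon$. Since $y>0$, letting $\epsilon\to0$ gives
$$-2(\eta,v)\ge\int\frac uy\,\eta^2\ge0. \tag{2.6}$$

Take $u=u^*$, so that $u/y=q$, and set $\tau=\sqrt{1+\rho}-1$. For $h\in T$, split $q=\tau+(q-\tau)$ in $\Lambda(h,h)$ and apply (2.6) to the first part:
$$\Lambda(h,h)+\tau\|h\|^2\ge\int\tau(1+q)h_1^2-2(q-\tau)h_1h_2+\tau h_2^2 .$$
The integrand is nonnegative because $\tau^2(1+q)-(q-\tau)^2=q(\rho-q)\ge0$. Hence
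$$-\tau\|h\|^2\le\Lambda(h,h)\le\rho\|h\|^2\quad\text{for all }h\in T,\qquad\text{where }\tau<\sqrt2-1. \tag{2.7}$$

Inequality (2.6) also has a global consequence. With Section 3 in mind we allow measures. For $y\in L^2$ and $m\in\mathcal M=C(\bar\Omega)^*$, the equation $Ay+m=g$ means that $(y,A\varphi)+\int\varphi\,dm=(g,\varphi)$ for all $\varphi\in Y$.

Let $x=(y,u)=x^*+h\in H$ with $Ay+m=g$. From (2.3) and $u^*p=u^*q$ we get
$$F(x)-F(x^*)=\tfrac12\|h\|^2+(Ap,h_1)+\int q(u^*h_1+y^*h_2),\qquad (Ap,h_1)=\int qu^*y^*-\int p\,dm.$$
Therefore
$$F(x)-F(x^*)=\tfrac12\|h\|^2-\int qh_1h_2+\int q\,uy-\int p\,dm. \tag{2.8}$$

If $x$ is feasible for (P), we take $m=uy\ge0$, and the last two terms have the sum $\int p^-uy\ge0$. Moreover $(h_1,h_2)\le0$. For bounded $u$ this follows by integrating (2.6) along the segment from $u^*$ to $u$, and for general $u$ by truncation. Consequently
$$-\int qh_1h_2\ge-\int\Big(q-\frac12\Big)h_1h_2\ge-\frac14\|h\|^2 .$$
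Since $x^*$ was an arbitrary stationary point, we arrive at the next statement.

**Proposition 2.2.** *Assume (H). Then (P) has exactly one stationary point $x^*$, and*
$$F(x)\ge F(x^*)+\tfrac14\|x-x^*\|^2\quad\text{for all feasible }x. \tag{2.9}$$

**Remark 2.1.** Let $h\in T$, with $h_2=0$ where $\lambda^*>0$. The Hessian of the Lagrangian in the direction $h$ equals $\|h\|^2+\Lambda(h,h)$. By (2.7) it lies between $(2-\sqrt2)\|h\|^2$ and $2\|h\|^2$. Thus (H) implies the strong second order sufficient condition with absolute constants.

### 2.3 The damped update

The next lemma converts (2.7) into a rate and will be used for both algorithms. It does not require differentiability of $x_n\mapsto\bar x$, which is why strict complementarity is not needed. Put
$$\theta(\alpha)=\max\{1-\alpha(1-\tau),\ \alpha(1+\rho)-1\}. \tag{2.10}$$
Then $\theta(\alpha)<1$ for all $\alpha\in(0,1]$.

**Lemma 2.1.** *Let $Z$ be a subspace of $H$ and $\sigma$ a seminorm on $Z$ with $|Rh|_2\le\sigma(h)$. Set $\|h\|_\sigma=\|h\|+\sigma(h)$. Let $\alpha\in(0,1]$, $\gamma>\theta(\alpha)$ and $C_0\ge0$. Then there are $\epsilon>0$ and a norm $N$ on $Z$, equivalent to $\|\cdot\|_\sigma$, with the following property. If $e,b\in Z$ satisfy*
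$$\sigma(b)\le\epsilon\|e\|_\sigma,\qquad \|b\|^2+\Lambda(e,b)\le\epsilon\|e\|_\sigma^2+C_0\,\sigma(e)\|e\|_\sigma, \tag{2.11}$$
*then $N((1-\alpha)e+\alpha b)\le\gamma N(e)$.*

*Proof.* Fix $t\in(\theta(\alpha),\gamma)$ and put $\omega=1-\alpha$. Then $t-\omega>\alpha\tau$ and $t+\omega>\alpha\rho$. On $T$ consider the quadratic forms
$$\begin{aligned}
W(h)&=(t^2-\omega^2)\|h\|^2+\alpha\omega\Lambda(h,h),\\
Q_1(h)&=(t-\omega)\|h\|^2+\alpha\Lambda(h,h),\\
Q_2(h)&=(t+\omega)\|h\|^2-\alpha\Lambda(h,h).
\end{aligned}$$
By (2.7), $Q_1\ge0$, $Q_2\ge0$ and $W(h)\ge t(t-\omega)\|h\|^2$. For $h,k\in T$ and $f=\omega h+\alpha k$, expansion gives
$$W(f)-t^2W(h)+\tfrac{t-\omega}2Q_1(f+th)+\tfrac{t+\omega}2Q_2(f-th)=2t^2\alpha^2\big(\|k\|^2+\Lambda(h,k)\big). \tag{2.12}$$
Indeed, both sides equal $2t^2(\|f-\omega h\|^2+\alpha\Lambda(h,f-\omega h))$.

Let $Ph=(h_1-Rh,h_2)\in T$ and $N_0(h)=W(Ph)^{1/2}$. For $h\in Z$ we have $\|h-Ph\|\le\sigma(h)$, and hence $\|h\|_\sigma\le C_1N_0(h)+2\sigma(h)$ for some $C_1$.

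Let $\epsilon\le1$. Then (2.11) implies first $\|b\|\le C\|e\|_\sigma$ and then
$$\|Pb\|^2+\Lambda(Pe,Pb)\le C\big(\epsilon\|e\|_\sigma^2+\sigma(e)\|e\|_\sigma\big),$$
with $C$ independent of $\epsilon$. Write $\hat e=\omega e+\alpha b$ and apply (2.12) with $h=Pe$, $k=Pb$. Taking square roots and using Young's inequality, we obtain for every $\delta>0$
$$N_0(\hat e)\le tN_0(e)+(C\sqrt\epsilon+\delta)\|e\|_\sigma+C_\delta\,\sigma(e).$$
In addition, $\sigma(\hat e)\le\omega\sigma(e)+\epsilon\|e\|_\sigma$.

Choose $\delta$ with $t+\delta C_1<\gamma$, then $K$ with $K(t-\omega)\ge2\delta+C_\delta$, and set $N=N_0+K\sigma$. This norm is equivalent to $\|\cdot\|_\sigma$, and
$$N(\hat e)\le(t+\delta C_1)N(e)+(C\sqrt\epsilon+K\epsilon)\|e\|_\sigma .$$
The claim follows for small $\epsilon$. ∎

### 2.4 Local convergence

Let $e=x_n-x^*$ be small in $X$. Then $A+u_n:Y\to L^2$ has a uniformly bounded inverse. Hence (2.2) is a strongly convex problem in $u$, and its unique solution $\bar x=(\bar y,\bar u)$ satisfies
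$$(A+u_n)\bar p=\bar y-z,\qquad \bar u=(y_n\bar p)^+ .$$
For $b=\bar x-x^*$ and $\pi=\bar p-p$, subtraction of (2.3) gives
$$(A+u_n)b_1+y_nb_2=e_1e_2,\qquad (A+u_n)\pi=b_1-pe_2. \tag{2.13}$$

Since $u^*\ge0$, we have $(\bar u-y_n\bar p,b_2)\le0$. Into this inequality we insert
$$\bar u-y_n\bar p=b_2-y_n\pi-qe_1+y_np^-,\qquad (\pi,y_nb_2)=(\pi,e_1e_2)-(b_1-pe_2,b_1).$$
The second identity comes from (2.13). The result is
$$\|b\|^2+\Lambda(e,b)\le(\pi,e_1e_2)-(p^-e_2,b_1)-(y_n,p^-b_2).$$
Pointwise, $p^-b_2=p^-\bar u\ge0$ and $-y_n\le|e_1|$. Thus
$$\|b\|^2+\Lambda(e,b)\le|\pi|_\infty\|e\|^2+|p^-e_2|_2\,\|b\|+|p^-b_2|_2\,\|e\|. \tag{2.14}$$
By (2.13), $|\pi|_\infty\le C(\|b\|+\|e\|)$. As $p$ is bounded, (2.14) gives $\|b\|\le C\|e\|$. Using (2.13) again, we find $|b|_X+|\pi|_\infty\le C|e|_X$.

We apply Lemma 2.1 with
$$Z=X,\qquad \sigma(h)=|Rh|_Y+|p^-h_2|_2 .$$
For this choice $\|\cdot\|_\sigma$ is equivalent to the norm of $X$. By (2.13),
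$$(A+u^*)Rb=e_1e_2-e_2b_1-e_1b_2,$$
so $|Rb|_Y\le C|e|_X^2$. Next, $\bar u=y_n^+\bar p^++y_n^-\bar p^-$ and $p^-\bar p^+\le\pi^2$. The function $y_n^-$ is bounded by $|e_1|_\infty$ and vanishes where $y^*\ge|e_1|_\infty$. Therefore
$$|p^-b_2|_2\le C|\pi|_\infty^2+C|e_1|_\infty\big(\operatorname{meas}\{y^*<|e_1|_\infty\}\big)^{1/2}=o(|e|_X),$$
because $y^*>0$ in $\Omega$.

Together with (2.14), these estimates give (2.11) with a fixed $C_0$ and any prescribed $\epsilon$, once $|e|_X$ is small enough. For $\gamma\in(\theta(\alpha),1)$, a small $N$-ball around $x^*$ is thus invariant under the iteration, and in it the error contracts by $\gamma$. A convergent sequence of iterates enters such a ball for every $\gamma$. This proves the first main result.

**Proposition 2.3.** *Assume (H) and let $\alpha\in(0,1]$. For all $x_0$ in a neighborhood of $x^*$ in $X$, Algorithm 1 is well defined and converges to $x^*$, and*
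$$\limsup_{n\to\infty}|x_n-x^*|_X^{1/n}\le\theta(\alpha)\le\max\{1-(2-\sqrt2)\alpha,\ 2\alpha-1\}.$$
*For $\alpha=(4+\sqrt2)/7$ the right side equals $(1+2\sqrt2)/7<0.55$.*

## 3 Elastic sequential programming

The neighborhood in Proposition 2.3 depends on the data. Far from $x^*$, problem (2.2) may even be infeasible, see Example 4.1. We therefore change the formulation before linearizing it.

We introduce the absorbed mass $m$ as an unknown, impose the sign condition on $m$ instead of $u$, and allow $m$ to exceed $uy$ at the price $\sqrt\beta$. For $x\in H$ and $m,s\in\mathcal M$ the problem is
$$\min\ F(x)+\sqrt\beta\,|s|_{\mathcal M}\quad\text{subject to}\quad Ay+m=g,\quad 0\le m\le uy+s,\quad s\ge0. \tag{P$'$}$$
We shall see that it has the same solution as (P). Linearizing the constraint as in [IK, Section 2.3] gives the following method.

**Algorithm 2: Elastic Sequential Programming**

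1. Choose any $x_0\in H$ and $\alpha\in(0,2/3]$.
2. Given $x_n$, let $(\bar x,\bar m,\bar s)$ solve
$$\min\ F(x)+\sqrt\beta\,|s|_{\mathcal M}\quad\text{subject to}\quad Ay+m=g,\quad 0\le m\le\ell_n(x)+s,\quad s\ge0. \tag{3.1}$$
3. Set $x_{n+1}=(1-\alpha)x_n+\alpha\bar x$ and return to step 2.

Since $|s|_{\mathcal M}=s(\bar\Omega)$ for $s\ge0$, problem (3.1) is a convex quadratic program. The scaling of Section 2 applies if $m$ and $s$ are also multiplied by $\sqrt\beta$. We again take $\beta=1$ and write $e=x_n-x^*$ and $b=\bar x-x^*$.

### 3.1 Global convergence

By (2.1), $\ell_n(x^*)=u^*y^*-e_1e_2$. Hence the triple $(x^*,u^*y^*,(e_1e_2)^+)$ is feasible for (3.1). Along a minimizing sequence, $x$ is bounded in $H$ and $s$ is bounded in $\mathcal M$. The constraints then bound $m$. They are preserved under weak limits in $x$ and weak-$*$ limits in $m$ and $s$, so (3.1) has a solution.

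Expanding the cost along a segment shows that every feasible $(x,m,s)$ satisfies
$$F(x)+|s|_{\mathcal M}\ge F(\bar x)+|\bar s|_{\mathcal M}+\tfrac12\|x-\bar x\|^2. \tag{3.2}$$
In particular $\bar x$ is unique.

We also need a lower bound for the cost. For a feasible triple, $p\le q$ and $0\le q\le\rho$ give
$$\int p\,dm\le\int q\,dm\le\int q\,\ell_n(x)+\rho|s|_{\mathcal M}.$$
We insert this into (2.8) and use (2.1). With $h=x-x^*$ we obtain
$$F(x)+|s|_{\mathcal M}\ge F(x^*)+\tfrac12\|h\|^2+\Lambda(e,h)+\int qe_1e_2+(1-\rho)|s|_{\mathcal M}. \tag{3.3}$$

A feasible triple for (P′) is feasible for (3.1) with $x_n=x$. For that choice the right side of (3.3) is at least $F(x^*)+(1-\rho)(\frac12\|h\|^2+|s|_{\mathcal M})$. Thus the minimum in (P′) is $F(x^*)$, and it is attained only with $x=x^*$ and $s=0$.

For general $x_n$, apply (3.2) to $(x^*,u^*y^*,(e_1e_2)^+)$ and (3.3) to $(\bar x,\bar m,\bar s)$. This yields
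$$\|b\|^2+\Lambda(e,b)+(1-\rho)|\bar s|_{\mathcal M}\le\int(1-q)(e_1e_2)^++q\,(e_1e_2)^- . \tag{3.4}$$
Inequality (3.4) has no remainder of higher order, and it contains neither $A$ nor $g$ nor $z$.

Set $e_\pm=(e_1\pm e_2)/\sqrt2$, and likewise for other pairs. Then
$$e_1b_2+e_2b_1=e_+b_+-e_-b_-,\qquad (e_1e_2)^\pm\le\tfrac12e_\pm^2 .$$
Hence (3.4) implies $\int(G_++G_-)\le0$, where
$$G_+=b_+^2-qe_+b_+-\tfrac{1-q}2e_+^2,\qquad G_-=b_-^2+qe_-b_--\tfrac q2e_-^2 .$$
Let $f=\frac13e+\frac23b$, which is the new error for $\alpha=2/3$. Completing squares gives the pointwise identities
$$\begin{aligned}
\tfrac34(e_+^2-f_+^2)+G_+&=\tfrac23\Big(b_+-\tfrac{1+3q}4e_+\Big)^2+\tfrac18(1-q)(1+3q)\,e_+^2,\\
\tfrac34(e_-^2-f_-^2)+G_-&=\tfrac23\Big(b_--\tfrac{1-3q}4e_-\Big)^2+\tfrac18(1-q)(5+3q)\,e_-^2 .
\end{aligned}$$
Adding and integrating, we find
$$\|f\|^2\le\Big(1-\frac{1-\rho}6\Big)\|e\|^2. \tag{3.5}$$
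For $\alpha\le2/3$, the error $x_{n+1}-x^*=(1-\frac{3\alpha}2)e+\frac{3\alpha}2f$ is a convex combination of $e$ and $f$. Convexity of $\|\cdot\|^2$ now gives the second main result.

**Proposition 3.1.** *Assume (H) and let $\alpha\in(0,2/3]$. For every $x_0\in H$, Algorithm 2 is well defined and converges to the global minimizer $x^*$ of (P). With $\rho<1$ from Proposition 2.1,*
$$\|x_{n+1}-x^*\|^2\le\Big(1-\frac\alpha4(1-\rho)\Big)\|x_n-x^*\|^2\quad\text{for all }n\ge0 .$$

**Remark 3.1.** The factor can often be bounded a priori. If $A$ is invertible, then $y^*\le A^{-1}g$. If in addition $z\ge\kappa A^{-1}g$ with $\kappa\in(0,1]$, then $1-\rho\ge\kappa/2$ by Proposition 2.1. For $\alpha=2/3$ and every $\beta>0$ it follows that
$$\|x_n-x^*\|^2\le(1-\kappa/12)^n\|x_0-x^*\|^2 .$$

### 3.2 The asymptotic rate

We now show that the dependence on $1-\rho$ disappears asymptotically. To this end we verify (2.11) for small $\|e\|$, with $Z=H$, $\sigma(h)=|Rh|_2$ and $C_0=1$. The norm $\|\cdot\|_\sigma$ is then equivalent to $\|\cdot\|$. From $b=(3f-e)/2$, (3.5) and (3.4) we have
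$$\|b\|\le2\|e\|,\qquad |\bar s|_{\mathcal M}\le C\|e\|^2. \tag{3.6}$$

*The first condition.* Consider the measure $\nu=\ell_n(\bar x)-\bar m$. The constraints give $\nu^-\le\bar s$ and $\nu^+\le\ell_n(\bar x)^+$. In particular $\nu^+$ is an $L^1$ function.

On $D=\{\nu^+>0\}$ replace $\bar u$ by $(1-\chi)\bar u$, where $\chi=\nu^+/(\nu^++|y_n\bar u|)\in(0,1]$. This lowers $\ell_n$ by at most $\nu^+$ and so preserves feasibility. It lowers the cost unless $\bar u=0$ a.e. on $D$. Hence $\bar u=0$ there, and (2.1) gives $\ell_n(\bar x)=-(b_1-e_1)(b_2-e_2)$ on $D$. With (3.6) we conclude that $|\nu|_{\mathcal M}\le C\|e\|^2$.

For $\varphi\in Y$, the equations for $\bar y$ and $y^*$ give
$$(Rb,(A+u^*)\varphi)=\int\varphi\,d\nu-\int\varphi\,(e_1b_2+e_2b_1-e_1e_2).$$
Choosing $\varphi=(A+u^*)^{-1}Rb$ and using (E1), we obtain $\sigma(b)\le C\|e\|^2$.

*The second condition.* Here we use a better comparison point in (3.2). Fix $\delta\in(0,1/2)$ and let
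$$B=\{y^*<\delta\}\cup\{|e_1|>\delta^2\}.$$
Outside $B$ we have $y_n\ge\delta/2$. Put $\zeta=e_1e_2/y_n$ there, and $\zeta=0$ on $B$. Then $|\zeta|\le2\delta|e_2|$, and the triple
$$\tilde x=(y^*,u^*+\zeta),\qquad \tilde m=u^*y^*,\qquad \tilde s=(e_1e_2)^+\mathbf 1_B$$
is feasible for (3.1). Since $u^*=qy^*$ and $y^*=y_n-e_1$,
$$F(\tilde x)-F(x^*)=\int_{\Omega\setminus B}qe_1e_2-\int qe_1\zeta+\tfrac12|\zeta|_2^2 .$$
Also $\|\tilde x-\bar x\|^2=\|b\|^2-2(b_2,\zeta)+|\zeta|_2^2$. Applying (3.2) to this triple and (3.3) to $(\bar x,\bar m,\bar s)$ yields
$$\|b\|^2+\Lambda(e,b)\le\int_B|e_1e_2|+(b_2-qe_1,\zeta)\le\int_B|e_1e_2|+6\delta\|e\|^2 .$$

By (E1), $|e_1-Re|_\infty\le C\|e\|$. Hence
$$\int_B|e_1e_2|\le C(\operatorname{meas}B)^{1/2}\|e\|^2+\sigma(e)\|e\|,$$
where
$$\operatorname{meas}B\le\operatorname{meas}\{y^*<\delta\}+\delta^{-4}\|e\|^2 .$$
Given $\epsilon$, we choose first $\delta$ and then $\|e\|$ small, and the second condition in (2.11) follows.

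By Proposition 3.1, $x_n\to x^*$. So for every $\gamma>\theta(\alpha)$, Lemma 2.1 applies to all but finitely many steps. This proves the third main result.

**Proposition 3.2.** *Assume (H) and let $\alpha\in(0,2/3]$. For every $x_0\in H$, the iterates of Algorithm 2 satisfy*
$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le\theta(\alpha)\le1-(2-\sqrt2)\alpha .$$
*For $\alpha=2/3$ the right side equals $(2\sqrt2-1)/3<0.61$.*

**Remark 3.2.** The index from which this rate is observed depends on the data and on $x_0$. We do not claim that the constant $2-\sqrt2$ or the threshold $2/3$ is optimal.

## 4 Examples

The first example concerns the sharpness of the rates and the second the sign conditions. In both we take $\beta=1$ and Neumann boundary conditions.

**Example 4.1.** Let $c=0$, $g=\rho$ and $z=1-\rho^2$ for a constant $\rho\in(0,1)$. Then (H) holds, and (2.3) is solved by $y^*=1$ and $u^*=p=\rho$.

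Near $x^*$, Algorithm 1 maps constant pairs to constant pairs and the constraint $u\ge0$ is inactive. On such pairs the iteration is a smooth map of $\mathbb R^2$. To first order, (2.13) and $\bar u=y_n\bar p$ read
$$\rho b_1+b_2=0,\qquad \rho\pi=b_1-\rho e_2,\qquad b_2=\pi+\rho e_1 .$$
Thus $b$ is a multiple of $(1,-\rho)$, and $e=(1,-\rho)$ gives $b=-\frac{2\rho^2}{1+\rho^2}e$. The derivative of the damped iteration therefore has the eigenvalues
$$1-\alpha\qquad\text{and}\qquad1-\alpha-\frac{2\alpha\rho^2}{1+\rho^2}.$$
The supremum of the asymptotic factors over convergent orbits equals the spectral radius [OR, 10.1.4]. As $\rho\to1$, the second eigenvalue tends to $1-2\alpha$.

Hence the data-independent bound in Proposition 2.3 cannot be improved for $\alpha\ge(4+\sqrt2)/7$. Under (H), the supremum of the asymptotic factors is exactly $0.8$ for the default value $\alpha=0.9$ of [IK], and it is $1$ for the undamped method.

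Now start from $x_0=0$. The constraint in (2.2) becomes $Ay=g$, which has no solution, so Algorithm 1 is not globally defined. In (3.1), every feasible triple has $|s|_{\mathcal M}\ge|m|_{\mathcal M}=\int g$. Therefore $\bar x=(z,0)$, with $\bar m=\bar s=g$. It follows that $\|x_1\|\le2\alpha(1-\rho)\|x^*\|$, and so
$$\|x_1-x^*\|\ge\big(1-2\alpha(1-\rho)\big)\|x_0-x^*\| .$$
The order $\alpha(1-\rho)$ in Proposition 3.1 is thus sharp.

**Example 4.2.** We drop each sign condition in turn and keep the other two. At a stationary point $(y,u,p)$, the reduced cost $J(u)=F(S(u),u)$ has the second derivative
$$J''(u)(v,v)=|\eta|_2^2+|v|_2^2-2\int p\eta v,\qquad \eta=-(A+u)^{-1}(yv).$$
In each case we construct a stationary point at which the control constraint is uniformly inactive and this expression is negative for a bounded $v$. Such a point is a fixed point of Algorithm 1 for every $\alpha$, but it is not a local minimizer.

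(1) *Negative controls.* Let $c=3$, $g=1$ and $z=3$, and replace $u\ge0$ by $u\ge-5/2$. The point $(y,u,p)=(1,-2,-2)$ is stationary. For $v=1$ we get $\eta=-1$ and $J''(u)(v,v)=-2\operatorname{meas}\Omega$.

For the other two cases let $\Omega=(0,1)$ and $\mu=c=1$. Choose $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$, $\int\phi=1$ and $|\phi|_2>8$. Define $w$ by
$$w''=\tfrac14(\phi-1),\qquad w'(0)=w'(1)=0,\qquad \min w=\tfrac14 .$$
Then $|w'|\le1/4$, so $w\le1/2$. The function $u=(1-Aw)/(2w)$ belongs to $Y$ and satisfies $uw\ge(1+\phi)/8$. With $v=(A+u)w=1-uw$ we obtain
$$|v|_2^2+2\int uwv=1-|uw|_2^2<0. \tag{4.1}$$

(2) *No sign condition on $z$.* Take $y=\epsilon$ and $p=u/\epsilon$, and define $g=(A+u)y$ and $z=y-(A+u)p$. Then $g=\epsilon(1+u)>0$.

(3) *No sign condition on $g$.* Take $y=-\epsilon u$ and $p=-1/\epsilon$, and define $g$ and $z$ by the same formulas. Then $z=(1+u)/\epsilon-\epsilon u>0$ for $0<\epsilon\le1$.

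In both (2) and (3) we have $u=yp$, so the point is stationary. Moreover $|\eta|_2=O(\epsilon)$ and, by symmetry of $A+u$, $-2\int p\eta v=2\int uwv$. By (4.1), $J''(u)(v,v)<0$ for small $\epsilon>0$.

The experiments in [IK] impose no sign constraint on the control, and most of them use sign-changing data, so the present results do not cover them. Example 4.2 shows that a global theory for such problems needs other hypotheses.

## References

[ADH] A. Ahmad Ali, K. Deckelnick, M. Hinze: Global minima for semilinear optimal control problems, Comput. Optim. Appl. 65 (2016); arXiv:1503.07086.

[BO] H. Brezis, L. Oswald: Remarks on sublinear elliptic equations, Nonlinear Anal. 10 (1986), 55–64.

[CCM] E. Casas, K. Chrysafinos, M. Mateos: Bilinear control of semilinear elliptic PDEs: convergence of a semismooth Newton method, Numer. Math. 157 (2025).

[DL] D. Drusvyatskiy, A. S. Lewis: Error bounds, quadratic growth, and linear convergence of proximal methods, Math. Oper. Res. 43 (2018), 919–948.

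[GMS] P. E. Gill, W. Murray, M. A. Saunders: SNOPT: An SQP algorithm for large-scale constrained optimization, SIAM J. Optim. 12 (2002), 979–1006.

[GT] D. Gilbarg, N. S. Trudinger: Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, Berlin, 1983.

[Ha] B. Harrach: A fully globalized solver for discretized inverse elliptic coefficient problems with exact data, arXiv:2609.03631, 2026.

[IK] K. Ito, K. Kunisch: A sequential method for mathematical programming, preprint, September 5, 2014.

[KV] A. Kröner, B. Vexler: A priori error estimates for elliptic optimal control problems with a bilinear state equation, J. Comput. Appl. Math. 230 (2009), 781–802.

[LBS] Z. Li, F. de Barros, K. Savla: Constrained bilinear optimal control of reactive evolution equations, arXiv:2510.15293, 2025.

[LM] S. Leyffer, P. Manns: McCormick envelopes in mixed-integer PDE-constrained optimization, arXiv:2406.07891, 2024.

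[LRP] L. Lessard, B. Recht, A. Packard: Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57–95.

[MBD] F. Messerer, K. Baumgärtner, M. Diehl: Survey of sequential convex programming and generalized Gauss-Newton methods, ESAIM Proc. Surveys 71 (2021), 64–88.

[N] R. Nittka: Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains, J. Differential Equations 251 (2011), 860–880.

[OR] J. M. Ortega, W. C. Rheinboldt: Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.
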